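# Symmetrizing Quantum Dynamics Beyond Pairwise Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gossip dynamics symmetrize a network of $m$ qubits on the time scale $1/\lambda$ set by its Laplacian gap, but cannot purify it. Pairwise dissipative dynamics do reach the pure Dicke states, but need a time at least linear in $m$. It is shown here that three-qubit interactions remove this cost. The dynamics considered consist of randomly activated local channels that conserve the excitation number and fix the Dicke states, with each qubit activated at rate at most one. On every connected graph of bounded degree, at any filling bounded away from 0 and 1, an explicit time-independent three-body dynamics reaches the Dicke state in time $O(\lambda^{-1}\log^{11}m)$, from every initial state with the right excitation number. No dynamics of this kind with neighborhoods of bounded size is faster than order $1/\lambda$. At these fillings the speedup over all pairwise dynamics is polynomial on lattices of dimension at least three, and exponential on expanders. On the complete graph, $k\le m/2$ excitations require time $O((m/k)\log 2k)$. At half filling this is the optimal order $\log m$, and the long-range coherence survives dephasing at a small constant rate.

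## I. INTRODUCTION

Invariance under permutations of the subsystems is the quantum counterpart of agreement among the nodes of a network. Its pure representatives, the Dicke states, are also a standard source of multipartite entanglement. Local dynamics that produce them without supervision thus serve both as consensus algorithms and as stabilization schemes.

The gossip dynamics of [1] reach a symmetric state by random swaps. They relax in time $1/\lambda$, where $\lambda$ is the Laplacian gap of the network, but they are unital and cannot increase purity. Ticozzi [2] introduced a pairwise map that converts singlets into triplets, and showed that it drives each excitation sector to its Dicke state. The speed of this map has recently been determined, under the name of frustration-free control [3–5]. In particular, Dörstel *et al.* [4] find relaxation times of order $m^2$, $m\log m$ and $m$ on lattices of dimension $1$, $2$ and at least $3$. They also prove that the linear barrier persists with all-to-all connectivity, and with arbitrarily fast swaps. On well-connected networks, then, these dynamics reach pure consensus far more slowly than gossip reaches mixed consensus.

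This paper shows that the slowdown comes from the restriction to pairs. For randomly activated local maps that conserve the excitation number $k\le m/2$ and fix the Dicke states, three results are proved.

1. With neighborhoods of any bounded size, the consensus time is at least of order $\max\{1/\lambda,\ \log k,\ m/k\}$. With pairs it is at least of order $m$ (Theorem 1).
2. On the complete graph, a single three-qubit map achieves time $O((m/k)\log 2k)$ (Theorem 2).
3. On every connected graph of bounded degree, with $k/m$ bounded below, a time-independent combination of swaps, pair maps and three-qubit maps achieves time $O(\lambda^{-1}\log^{11}m)$ (Theorem 3).

The last is the main result. Together with the first, it determines the optimal time at such fillings on all bounded-degree networks, up to logarithmic factors.

Several ingredients have earlier sources. The pairwise bound in Theorem 1 is a variant of the one in [4], and an inverse-gap limit was argued for measurement-feedback cooling in [5]. The three-qubit map is the three-to-three member of the phase-covariant superbroadcasting family of Buscemi *et al.* [6], where it is applied once to identical copies. The speedup parallels that of classical majority rules over voter rules [7]. Averaging a slow reaction by fast swaps goes back to [8], and the use of entropy to control gradients is borrowed from the theory of random walks [9]. The problem differs from circuit preparation of Dicke states from a known input, for which ancillas and feedforward allow very small depth [10]. The lower bounds below do not apply to such circuits, or to synchronized gate schedules.

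Section II fixes the setting. Section III contains the three theorems and their proofs, with two auxiliary estimates deferred to the appendices. Section IV illustrates the mechanism and compares the bounds.

## II. BACKGROUND

### A. Quantum consensus states

Consider $m$ qubits on the vertices of a connected graph with edge set $\mathsf E$. Let $\lambda$ be the smallest nonzero eigenvalue of its combinatorial Laplacian. The span $\mathcal H_k$ of the basis vectors with $k$ ones contains a unique symmetric state, the Dicke state $|(m,k)\rangle$, whose projector is denoted by $\Pi$. Exchanging $0$ and $1$ if needed, assume $1\le k\le m/2$.

For a set $N$ of qubits, let $P_N$ project onto the vectors invariant under permutations of $N$, and put $Q_N=I-P_N$. With $\sigma^+=|1\rangle\langle0|=(\sigma^-)^\dagger$, define
$$S_N^\pm=\sum_{i\in N}\sigma_i^\pm,\qquad X_N=S_N^+S_N^- .$$
The index is dropped when $N$ is the whole network. The observable $X$ measures the coherence between all pairs of qubits, and
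$$X=X_N+S_N^+S_{N^c}^-+S_N^-S_{N^c}^++X_{N^c}.\tag{1}$$

Write the total spin as $m/2-J$, and let $\mathcal S$ denote the average of an operator over all permutations of the qubits. Then
$$D:=\sum_{i\ne j}Q_{\{i,j\}}=J(m+1-J),\qquad q:=\mathcal S(Q_{\{1,2\}})=\frac{D}{m(m-1)} .$$
The operators $J$ and $D$ commute with all permutations and with $S^\pm$. On $\mathcal H_k$, $J$ takes the values $0,\dots,k$. Setting $X_*=k(m-k+1)\ge km/2$, one has on $\mathcal H_k$
$$X=X_*-D,\qquad D\ge mJ/2,\qquad m(I-\Pi)\le D\le X_*(I-\Pi).\tag{2}$$

### B. Randomized dynamics and consensus time

**Definition 1.** A completely positive trace-preserving map acting on a proper subset $N$ of the qubits is *admissible* if it leaves every excitation sector invariant and fixes every Dicke state.

Sector invariance is the mechanism by which averages are preserved in [2]. It means that the Kraus operators commute with the excitation number. Each of them also maps every Dicke vector to a multiple of itself. By the Schmidt decomposition of Dicke states across $N$ and $N^c$, it therefore acts as a scalar on the range of $P_N$. After a unitary recombination, and since $K_0$ is a contraction,
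$$K_0=P_N+Q_NK_0Q_N,\qquad K_\alpha=K_\alpha Q_N\quad(\alpha\ge1).\tag{3}$$

The *load* of a family of weights $w_N\ge0$ is $\max_i\sum_{N\ni i}w_N$.

**Definition 2.** For $r<m$, an *$r$-body dynamics* is an evolution
$$\dot\rho=\sum_Nw_N\big(\mathcal E_N(\rho)-\rho\big),$$
where $N$ ranges over connected sets of at most $r$ qubits, each $\mathcal E_N$ is admissible, and the rates $w_N$ have load at most one. Rates and maps may depend on time in a prescribed, piecewise continuous way. The *consensus time* $T_k(\varepsilon)$ is the first time at which $\mathrm{Tr}(\Pi\rho_t)\ge1-\varepsilon$ for every initial state supported on $\mathcal H_k$.

Equivalently, neighborhoods are activated by independent Poisson clocks. A unit of time contains at most $m$ interactions on average.

Below, $0<\varepsilon\le1/2$ and $\langle A\rangle_t=\mathrm{Tr}(A\rho_t)$. The symbol $\mathcal L$ denotes the generator acting on observables. The fidelity $\langle\Pi\rangle_t$ never decreases, because (3) gives
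$$\mathcal E_N^\dagger(\Pi)-\Pi=\sum_{\alpha\ge1}K_\alpha^\dagger\Pi K_\alpha\ge0.\tag{4}$$

### C. Gossip-type and pairwise dynamics

Let $U_e$ swap the endpoints of the edge $e$. The gossip generator is
$$\mathcal L_0(A)=\sum_{e\in\mathsf E}(U_eAU_e-A).$$
Caputo, Liggett and Richthammer [11] proved that the random walk on the symmetric group which applies each edge transposition at rate one has spectral gap exactly $\lambda$. Consequently, in every unitary representation of the symmetric group,
$$\sum_{e\in\mathsf E}(I-U_e)\ge\lambda\quad\text{on the orthogonal complement of the invariant vectors.}\tag{5}$$

The pair map of [2], denoted by $\mathcal F_e$, has Kraus operators $P_e$ and $|(2,1)\rangle\langle s|$, where $|s\rangle$ is the singlet.

## III. NEW RESULTS

### A. Preliminary observations

The following inequality is used repeatedly.

**Lemma 1.** *If weights $w_N\ge0$ on sets of size at most $r$ have load at most one, then $\sum_Nw_NQ_N\le rJ$.*

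*Proof.* On the range of $Q_N$ the spin of $N$ is at most $|N|/2-1$. Addition of angular momenta then gives $\sum Q_N\le J$ for any family of disjoint sets. Give each $N$ an independent exponential clock of rate $w_N$, and retain $N$ if it rings before every other set that meets it. The retained sets are disjoint, and $N$ is retained with probability at least $w_N/r$. Taking expectations proves the claim. ∎

**Theorem 1.** *For each $r\ge2$ there is $c_r>0$ such that every $r$-body dynamics on a connected graph satisfies, for $1\le k\le m/2$,*
$$T_k(\varepsilon)\ge c_r\max\Big\{\frac1\lambda,\ \log k,\ \frac mk\log\frac1\varepsilon\Big\}.$$
*If $r=2$, then also $T_k(\varepsilon)\ge(m/8)\log(1/\varepsilon)$.*

*Proof.* Constants here depend only on $r$.

*The gap bound.* Let $f$ be a Laplacian eigenvector with eigenvalue $\lambda$. Start from the unit vector
$$\phi\propto\sum_if_i\,\sigma_i^+\sigma_i^-|(m,k)\rangle.$$
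It satisfies $\sum_eQ_e\phi=(\lambda/2)\phi$ and $\Pi\phi=0$. For connected $N$ one has $Q_N\le C\sum_{e\subset N}Q_e$, so $\sum_Nw_N\|Q_N\phi\|^2\le C\lambda$ at all times.

Put $A_N=I-K_{N,0}=Q_NA_N$, and solve $\dot\psi=-\sum_Nw_NA_N\psi$ with $\psi_0=\phi$. The identity
$$K_{N,0}\rho K_{N,0}^\dagger-\rho=-A_N\rho-\rho A_N^\dagger+A_N\rho A_N^\dagger$$
shows that the remaining part of the generator is completely positive. Hence $\rho_t\ge|\psi_t\rangle\langle\psi_t|$. Since $\Pi\psi_t=0$, the fidelity is at most $p:=1-\|\psi_t\|^2$.

Contractivity of $K_{N,0}$ gives $\|A_N\psi\|^2\le2\,\mathrm{Re}\langle\psi|A_N\psi\rangle$, and thus $\int_0^t\sum_Nw_N\|A_N\psi_u\|^2du\le p$. By Cauchy–Schwarz,
$$\frac p2\le|1-\langle\phi|\psi_t\rangle|\le\int_0^t\sum_Nw_N\|Q_N\phi\|\,\|A_N\psi_u\|\,du\le\sqrt{C\lambda t\,p}.$$
The fidelity is therefore at most $4C\lambda t$.

*The filling bound.* For $\alpha\ge1$, $K_\alpha^\dagger$ annihilates the all-zero state of $N$. In the Dicke state, $N$ contains an excitation with probability at most $rk/m$. So the operator (4) has trace at most $2^rrk/m$.

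The vectors $K_\alpha^\dagger|(m,k)\rangle$ lie in the range of $Q_N$. They are symmetric outside $N$, so they have $J\le r$. Lemma 1 now gives
$$\mathcal L(\Pi)\le C\frac km\sum_Nw_NQ_N\mathbf 1(J\le r)\le C'\frac km(I-\Pi).$$
Thus the infidelity decays no faster than $e^{-C'kt/m}$.

*The logarithmic bound.* Start from a basis vector, and let $n$ count its excited qubits that have not been activated by time $t$. Given the activations, the fidelity is at most $2^{-n}$. The mean of $n$ is at least $ke^{-t}$.

The covariance of the indicators of qubits $i$ and $j$ is at most $\int_0^t\sum_{N\ni i,j}w_N\,du$, so the variance of $n$ is at most $rtk$. At $t=\frac13\log k$, Chebyshev's inequality makes the fidelity less than $1/2$ for large $k$. Bounded $k$ is covered by the filling bound.

*Pairs.* For a pair $e$, the operators $S_e^\pm$ and $X_e\le2$ are supported on the range of $P_e$. Each $K_\alpha$ with $\alpha\ge1$ maps the singlet to a vector with one excitation. By (3),
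$$\mathcal E_e^\dagger(S_e^\pm)=S_e^\pm,\qquad \mathcal E_e^\dagger(X_e)-X_e\le2Q_e.$$
Equations (1), (2) and Lemma 1 yield
$$\mathcal L(X)\le4J\le8D/m.\tag{6}$$
Starting from $J=k$, it follows that $\langle I-\Pi\rangle_t\ge\langle D\rangle_t/X_*\ge e^{-8t/m}$. ∎

The obstruction for pairs is that they conserve $S^\pm$. Coherence can accumulate, but it cannot be amplified. With a third qubit this conservation law can be broken.

### B. Three-body dynamics for complete networks

On a triple $N$, let $\omega=e^{2\pi i/3}$ and define
$$|1,\pm\rangle=\frac{|100\rangle+\omega^{\pm1}|010\rangle+\omega^{\mp1}|001\rangle}{\sqrt3},\qquad|2,\pm\rangle=S_N^+|1,\pm\rangle.$$
These vectors form an orthonormal basis of the range of $Q_N$, which consists of two copies of spin $1/2$. Let $\mathcal F_N$ be the map with Kraus operators
$$K_0=P_N,\qquad K_\pm=|(3,1)\rangle\langle1,\pm|+|(3,2)\rangle\langle2,\pm|.$$

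The map is admissible. It does not depend on the ordering of $N$, and it is unchanged by exchanging $0$ and $1$. It has a simple feedback implementation: measure the cyclic shift of the three qubits, and apply a diagonal phase gate if the outcome is not $1$.

For pairs and triples, put $\mathcal B_N=\mathcal F_N^\dagger-\mathrm{id}$ and $Y_N=Q_NS_N^-$. For pairs, $Y_N=0$. For $b>0$, let $R_b=(X+b)^{-1}$.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that, for $|N|\in\{2,3\}$,*
$$\mathcal B_N(X)\ge Q_N+Y_N^\dagger S^-+S^+Y_N,\tag{7}$$
$$\mathcal B_N(R_b)\le-R_b\,\mathcal B_N(X)\,R_b+\frac{C_0}{b}\,Q_N(X+m)R_b^2.\tag{8}$$
*For triples,*
$$\mathcal S(Q_N)=2q,\qquad\mathcal S(Y_N)=\frac{2qS^-}{m-2},\qquad\mathcal S\mathcal B_N(X)\ge2q\Big(1+\frac Xm\Big).\tag{9}$$

*Proof.* For pairs, $\mathcal B_N(X)=2Q_N$. For triples, the matrix element of $S_N^+$ between one and two excitations is $2$ in spin $3/2$, and $1$ in spin $1/2$. Hence $\mathcal B_N(S_N^\pm)=Q_NS_N^\pm$. Similarly $\mathcal B_N(X_N)=3Q_N$. By (1),
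$$\mathcal B_N(X)=Q_N(3-2X_N)+Y_N^\dagger S^-+S^+Y_N.$$
Since $X_N\le1$ on the range of $Q_N$, (7) follows.

To obtain (9), use $Q_N=\frac23\sum_{\{i,j\}\subset N}Q_{\{i,j\}}$ and $Q_{\{i,j\}}S^-_{\{i,j\}}=0$. These give $\mathcal S(Q_N)=2q$ and
$$\mathcal S(Y_N)=2\,\mathcal S(Q_{\{1,2\}}\sigma_3^-)=\frac{2qS^-}{m-2}.$$
The last inequality in (9) is then the average of (7).

For (8), take any channel $\mathcal E$ with isometry $\mathsf K=\sum_\alpha K_\alpha\otimes|\alpha\rangle$. Put $\Delta=(X\otimes I)\mathsf K-\mathsf KX$ and $R'=R_b\otimes I$. Then $R'\mathsf K-\mathsf KR_b=-R'\Delta R_b$. Using this identity and its adjoint,
$$\mathcal E^\dagger(R_b)-R_b=-R_b\big(\mathcal E^\dagger(X)-X\big)R_b+R_b\Delta^\dagger R'\Delta R_b,\qquad R'\le1/b.\tag{10}$$

For $\mathcal F_N$ one has $\Delta=\Delta Q_N$, because $P_N$ commutes with $X$. By (1), and since $S_{N^c}^\pm=S^\pm-S_N^\pm$,
$$\|\Delta\phi\|\le C\big(\|\phi\|+\|S^-\phi\|+\|S^+\phi\|\big).$$
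As $S^-S^+\le X+m$, this gives $\Delta^\dagger\Delta\le C_0Q_N(X+m)$, and (8) follows. ∎

The term $qX/m$ in (9) is the amplification: coherence now grows in proportion to itself.

**Theorem 2.** *On the complete graph with $m\ge4$, apply $\mathcal F_N$ to each triple at rate $\binom{m-1}{2}^{-1}$. There are absolute constants $c,C>0$ such that, for $1\le k\le m/2$ and every initial state on $\mathcal H_k$,*
$$\langle I-\Pi\rangle_t\le Ck^2e^{-ckt/m}.$$
*In particular, $T_k(\varepsilon)=O\big((m/k)\log(k/\varepsilon)\big)$.*

*Proof.* The load is one and the total rate is $m/3$. Take $b=2C_0m$. By (8) and (9),
$$\mathcal S\mathcal B_N(R_b)\le-q(1+X/m)R_b^2\le-qR_b/b.$$
On $\mathcal H_k$, consider the Lyapunov operator $V=DR_b=(X_*+b)R_b-I$. It satisfies
$$\mathcal L(V)\le-\frac{X_*+b}{3b(m-1)}V\le-\frac{k}{12C_0m}V.$$
By (2), $(I-\Pi)/(k+2C_0)\le V\le kI$. The claim follows. ∎

By Theorem 1, this is optimal up to constants among dynamics with neighborhoods of bounded size, whenever $k/m$ is bounded below or $\varepsilon\le1/k$. The same Lyapunov operator also gives robustness to noise.

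**Corollary 1.** *Add the dephasing term $\eta\sum_i(\sigma_i^z\rho\sigma_i^z-\rho)$, with $\eta>0$, and start on $\mathcal H_k$. There are absolute constants $c,C>0$ such that, for $\eta\le ck/m$, the dynamics of Theorem 2 satisfies*
$$\liminf_{t\to\infty}\langle X\rangle_t/X_*\ge1-C\eta m/k.$$
*With the same noise, every two-body dynamics satisfies*
$$\limsup_{t\to\infty}\langle X\rangle_t/X_*\le2(1+1/\eta)/m.$$

*Proof.* The noise contributes $-4\eta(X-k)$ to $\mathcal L(X)$. With (6) and $J\le k$, this proves the second claim.

Next apply (10) to conjugation by $\sigma_i^z$, for which $\Delta^\dagger\Delta\le C(X+m)$. With $b=2C_0m$, the noise contributes at most $C\eta R_b$ to $\mathcal L(R_b)$. It therefore contributes at most $C\eta(V+I)$ to $\mathcal L(V)$. For $\eta\le ck/m$ it follows that $\limsup\langle V\rangle_t\le C\eta m/k$. Finally, $D/X_*\le CV$. ∎

### C. Three-body dynamics for sparse networks

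On a sparse graph the averages (9) are no longer available, and the local terms in (7) have no definite sign. The remedy is to use three time scales. Swaps average over the network, pair maps seed coherence, and triple maps amplify it.

Let $\mathsf T$ be the set of connected triples and let $\ell=\log m$. Define $\mathcal L=\mathcal L_0+\mathcal L_1$, where
$$\mathcal L_1=\nu\sum_{e\in\mathsf E}\mathcal B_e+\gamma\sum_{N\in\mathsf T}\mathcal B_N,\qquad\nu=\lambda\ell^{-7},\quad\gamma=\lambda\ell^{-10}.\tag{11}$$
If the degrees are at most $d$, dividing $\mathcal L$ by a constant depending on $d$ makes it a three-body dynamics. This rescaling of time is left implicit. The generator does not depend on time or on $k$.

**Theorem 3.** *Fix $d\ge2$ and $0<\delta\le1/2$. There are $C$ and $m_0$, depending only on $d$ and $\delta$, such that on every connected graph with $m\ge m_0$ vertices and degrees at most $d$, the dynamics (11) satisfies*
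$$T_k(\varepsilon)\le C\,\frac{\log^{11}m}{\lambda}\,\log\frac1\varepsilon\qquad\text{for all }\ \delta m\le k\le m/2.$$

From now on, constants depend only on $d$ and $\delta$, and $m$ is large. Both $|\mathsf E|$ and $|\mathsf T|$ lie between $cm$ and $Cm$. Put $y=D/X_*$. On $\mathcal H_k$,
$$0\le y\le1,\qquad X=X_*(1-y),\qquad q\ge\delta y/2,\qquad J\le2my.$$

Two estimates are needed. They are proved in Appendices A and B.

The first recovers the averages (9) from local sums. Its purpose is to bound the systematic error in the amplifying term by a small multiple of $S^-$ itself, so that amplification can start from microscopic coherence.

**Lemma 3.** *There are decompositions*
$$\frac1{|\mathsf E|}\sum_{e\in\mathsf E}Q_e=q+Z+W,\qquad\frac1{|\mathsf T|}\sum_{N\in\mathsf T}Y_N=\frac{2qS^-}{m-2}+Z'+W'$$
*with the following properties.*

*(i) $\|Z\|\le C\ell^{-4}$, and $\|Z'\psi\|\le C\ell^{-4}m^{-1}\big(\|S^-\psi\|+\ell\|\psi\|\big)$ for all $\psi$.*

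*(ii) For $A\in\{W,W'\}$, one has $\|[A,S^\pm]\|\le C$. Moreover $\langle A^\dagger A\rangle_t\le C\ell^2/m$ for every initial state and all $t\ge t_0:=C\ell^3/\lambda$.*

The second supplies Lyapunov operators near consensus.

**Lemma 4.** *For $1\le p\le16\ell$, let $f=e^{py}-1$. There is a Hermitian operator $V_p$ on $\mathcal H_k$ such that*
$$\tfrac12f\le V_p\le\tfrac32f,\qquad\mathcal L(V_p)\le\gamma\big(-c(1-y)+Cp\ell^{-3}\big)\,p\,y\,e^{py}.$$

*Proof of Theorem 3.* Let $\Theta$ be the spectral projector $\mathbf 1(y\le1/4)$.

**Step 1: coherence becomes macroscopic.** Set $a=\beta\nu m/\gamma=\beta m\ell^3$, where the constant $\beta\ge1$ is chosen below. Use the representation
$$\log(1+X/a)=\int_a^\infty(b^{-1}-R_b)\,db.$$
Swaps leave $R_b$ unchanged. By (7) and (8), after dropping a positive term,
$$-\mathcal L(R_b)\ge R_b\Big[\nu\sum_{e\in\mathsf E}Q_e+\gamma\sum_{N\in\mathsf T}\big(Y_N^\dagger S^-+S^+Y_N\big)\Big]R_b-\frac{C\nu m}{b}(X+m)R_b^2.\tag{12}$$
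Insert the decompositions of Lemma 3, take expectations at a time $t\ge t_0$, and integrate over $b\ge a$. We first show that all error terms are $o(\gamma)$, uniformly in the initial state.

Note that $\|R_b\|\le1/b$ and $\|S^-R_b\|=\|R_bS^+\|\le b^{-1/2}$. For $A\in\{W,W'\}$,
$$[A,R_b]=-R_b\big([A,S^+]S^-+S^+[A,S^-]\big)R_b$$
has norm at most $Cb^{-3/2}$. Commute $A$ to the right and apply Cauchy–Schwarz. Since $b\ge m$, for every operator $M$,
$$|\langle MAR_b\rangle_t|\le\|M\|\Big(\frac{\langle A^\dagger A\rangle_t^{1/2}}b+\frac C{b^{3/2}}\Big)\le\frac{C\ell\,\|M\|}{b\sqrt m}.$$

The integrated errors are then bounded as follows.

- Taking $M=R_b$, the term with $W$ contributes at most $C\nu\ell\sqrt m/a\le C\gamma\ell/\sqrt m$.
- Taking $M=R_bS^+$, the terms with $W'$ contribute at most $C\gamma\ell\sqrt{m/a}\le C\gamma\ell^{-1/2}$.
- The term with $Z$ contributes at most $C\nu m\ell^{-4}/a\le C\gamma\ell^{-4}$.
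- By (i), $|\langle R_bS^+Z'R_b\rangle_t|\le C\ell^{-4}m^{-1}\langle(X+\ell^2)R_b^2\rangle_t$. So the terms with $Z'$ contribute at most $C\gamma\ell^{-4}$.

Since $\int_a^\infty R_b^2\,db=R_a$, the main terms contribute at least $c\,q(\nu m+\gamma X)R_a$. The last term of (12) costs at most
$$\frac{C\nu m}{a}(X+m)R_a\le\frac C\beta(\nu m+\gamma X)R_a.$$
Altogether, with $c$ and $C$ independent of $\beta$,
$$\frac d{dt}\langle\log(1+X/a)\rangle_t\ge\Big\langle\Big(cq-\frac C\beta\Big)(\nu m+\gamma X)R_a\Big\rangle_t-o(\gamma).$$

The factor $(\nu m+\gamma X)R_a$ lies between $\gamma/\beta$ and $\gamma$. Where $y>1/4$, one has $q\ge\delta/8$. Fix $\beta$ so that $C/\beta\le c\delta/16$. Then, for some constants $c_1,C_1>0$,
$$\frac d{dt}\langle\log(1+X/a)\rangle_t\ge\gamma\big(c_1-C_1\langle\Theta\rangle_t\big)\qquad(t\ge t_0).$$
But $0\le\log(1+X/a)\le\ell$. Hence every initial state on $\mathcal H_k$ satisfies
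$$\langle\Theta\rangle_t\ge c_2:=c_1/(2C_1)\quad\text{at some time }t\le t_0+3\ell/(c_1\gamma).\tag{13}$$

**Step 2: macroscopic coherence leads to consensus.** Consider an initial state supported on the range of $\Theta$. Lemma 4 with $p=1$ gives
$$\mathcal L(V_1)\le-c_3\gamma V_1+C\gamma\,\mathbf 1(y>1/2).\tag{14}$$
Let $t_2=4\ell/(c_3\gamma)$. For $p=16\ell$, the bound $pye^{py}\le2p(V_p+I)$ gives
$$\mathcal L(V_p)\le C\gamma\ell^{-1}(V_p+I).$$
Therefore $\langle e^{py}\rangle_t\le Ce^{p/4}$ for $t\le t_2$. By Markov's inequality,
$$\langle\mathbf 1(y>1/2)\rangle_t\le Ce^{-p/4}=Cm^{-4}\qquad(t\le t_2).$$
Integrating (14) yields $\langle V_1\rangle_{t_2}\le Cm^{-4}$. By (2), $I-\Pi\le my\le2mV_1$. The infidelity at time $t_2$ is thus at most $1/m$.

**Step 3: iteration.** On $\mathcal H_k$, let $\Lambda=e^{t_2\mathcal L}(I-\Pi)$, so that $0\le\Lambda\le I$. Step 2 says that $\|\Lambda^{1/2}\Theta\|\le m^{-1/2}$. In any state with $\langle\Theta\rangle\ge c_2$, the triangle inequality gives
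$$\langle\Lambda\rangle^{1/2}\le m^{-1/2}+(1-c_2)^{1/2},$$
and so $\langle\Lambda\rangle\le1-c_2/2$.

By (13) and monotonicity of the fidelity, there is $t_*\le C\ell/\gamma$ such that $e^{t_*\mathcal L}(I-\Pi)\le(1-c_2/2)I$. The operator on the left is positive and has zero expectation in the Dicke state. Hence
$$e^{t_*\mathcal L}(I-\Pi)\le(1-c_2/2)(I-\Pi).$$
Iterating this inequality proves the theorem, since $\ell/\gamma=\ell^{11}/\lambda$. ∎

## IV. A TOY EXAMPLE

Take three independent qubits with the same Bloch vector $v$. Swaps and pair maps leave their mean Bloch vector unchanged. For the three-qubit map, use $\mathcal B_N(S_N^+)=Q_NS_N^+$ and $\langle Q_{\{i,j\}}\rangle=(1-|v|^2)/4$. The result is
$$v_z\mapsto v_z,\qquad v_{x,y}\mapsto\Big(1+\frac{1-|v|^2}{6}\Big)v_{x,y}.$$
The average that consensus must preserve is untouched, while any transverse component of a mixed state grows.

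The table collects the resulting bounds on $T_{m/2}(1/2)$ for even $m$, with constant factors omitted.

| Network | Pairwise: at least | Any fixed $r$: at least | Three-body: at most |
|---|---|---|---|
| Complete graph | $m$ | $\log m$ | $\log m$ |
| Bounded-degree expander | $m$ | $\log m$ | $\log^{11}m$ |
| Torus of side $L$, fixed dimension $n\ge3$ | $L^n$ | $L^2$ | $L^2\log^{11}L$ |
| Torus of side $L$, dimension $1$ or $2$ | $L^2$ | $L^2$ | $L^2\log^{11}L$ |

In dimensions one and two there is no gain. There, Theorem 1 shows that the pairwise dynamics solved in [4] is already optimal up to logarithms.

## V. CONCLUSIONS

On qubit networks of bounded degree, at fillings bounded away from 0 and 1, pure symmetric consensus can be reached in the relaxation time of gossip, up to logarithmic factors. Three-body neighborhoods suffice. Larger bounded neighborhoods can save at most logarithmic factors, while pairs always need linear time. The dynamics is time-independent and needs no clock or memory. Its rates depend only on $m$, $\lambda$ and the degree bound.

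The exponent $11$ has not been optimized. The optimal time on sparse graphs at vanishing filling is not determined here, and robustness to dephasing has been proved only for the complete graph.

## References

[1] L. Mazzarella, A. Sarlette and F. Ticozzi, *Consensus for quantum networks: from symmetry to gossip iterations*, arXiv:1303.4077.

[2] F. Ticozzi, *Symmetrizing quantum dynamics beyond gossip-type algorithms*, arXiv:1509.01621.

[3] T. Dörstel, T. Iadecola, J. H. Wilson and M. Buchhold, *Frustration-free control and absorbing-state transport in entangled state preparation*, arXiv:2510.24845.

[4] T. Dörstel, T. C. Lang, T. Iadecola, J. H. Wilson and M. Buchhold, *Frustration-free control for quantum-state preparation: an exact first-passage theory*, arXiv:2611.13094.

[5] J. Feldmeier, Y.-J. Liu, M. D. Lukin and S. Choi, *Digital dissipative state preparation for frustration-free gapless quantum systems*, arXiv:2603.10119.

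[6] F. Buscemi, G. M. D'Ariano, C. Macchiavello and P. Perinotti, *Universal and phase covariant superbroadcasting for mixed qubit states*, arXiv:quant-ph/0602125.

[7] D. Angluin, J. Aspnes and D. Eisenstat, *A simple population protocol for fast robust approximate majority*, Distrib. Comput. **21**, 87 (2008).

[8] A. De Masi, P. A. Ferrari and J. L. Lebowitz, *Reaction-diffusion equations for interacting particle systems*, J. Stat. Phys. **44**, 589 (1986).

[9] I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin, *Disorder, entropy and harmonic functions*, Ann. Probab. **43**, 2332 (2015).

[10] L. Piroli, G. Styliaris and J. I. Cirac, *Approximating many-body quantum states with quantum circuits and measurements*, Phys. Rev. Lett. **133**, 230401 (2024).

[11] P. Caputo, T. M. Liggett and T. Richthammer, *Proof of Aldous' spectral gap conjecture*, J. Amer. Math. Soc. **23**, 831 (2010).

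## Appendix A: Averaging Lemma

This appendix proves Lemma 3.

**A norm.** Expand operators as $A=\sum_\tau A_\tau\tau$, where the *strings* $\tau$ are tensor products of $I,\sigma^+,\sigma^-,\sigma^z$. The *degree* of $A$ is the largest number of nonidentity factors in a string that occurs in it. Define
$$\|A\|_*=|A_I|+m\max_i\sum_{\tau\text{ acts on }i}|A_\tau|.$$
Then
$$\|A\|\le\sum_\tau|A_\tau|\le\|A\|_*,\qquad\|[A,S^\pm]\|\le2\|A\|_*.$$
Permutations preserve the degree and this norm, so $\mathcal S$ and $e^{t\mathcal L_0}$ are contractions.

Let $n=\lceil\ell\rceil$ and $\kappa=2n+5$. There are at most $(4m)^\kappa$ strings of degree at most $\kappa$. For $A$ of degree at most $\kappa$, apply (5) to its coefficient vector. This gives
$$\|e^{t\mathcal L_0}(\mathrm{id}-\mathcal S)A\|_*\le\min\big\{2,\ (m+1)(4m)^{\kappa/2}e^{-\lambda t}\big\}\|A\|_*\le Ce^{-2t/s}\|A\|_*,\tag{A1}$$
where $s=2\lambda^{-1}\log\big((m+1)(4m)^{\kappa/2}\big)\le C\ell^2/\lambda$.

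Next, $\mathcal B_N(\tau)$ vanishes unless $N$ meets the support of $\tau$. Otherwise it is a bounded combination of strings supported on the union of the two sets. Such a string acts on $i$ only if $\tau$ acts on $i$ or $i\in N$. In the latter case $\tau$ acts within distance two of $i$. Hence $\mathcal L_1$ raises the degree by at most two, and
$$\|\mathcal L_1A\|_*\le C\nu\kappa\|A\|_*.\tag{A2}$$

**A gradient estimate.** Put $\nabla_eA=U_eAU_e-A$. For $A$ of degree at most $\kappa$, we claim that
$$\int_0^\infty\sum_e\|\nabla_ee^{t\mathcal L_0}A\|^2dt\le\frac{C\kappa\ell}m\|A\|_*^2.\tag{A3}$$

Split the coefficients into the positive and negative parts of their real and imaginary parts. It then suffices to treat nonnegative coefficients with $\|A\|_*\le1$. Let $h_t(\tau)$ be the coefficients of $e^{t\mathcal L_0}A$, let $\tau^e=U_e\tau U_e$, and set
$$I_e=\sum_\tau\Big(\sqrt{h_t(\tau^e)}-\sqrt{h_t(\tau)}\Big)^2.$$
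Strings with $\tau^e\ne\tau$ act on an endpoint of $e$, so their total weight is at most $2/m$. By Cauchy–Schwarz,
$$\|\nabla_ee^{t\mathcal L_0}A\|^2\le\Big(\sum_\tau|h_t(\tau^e)-h_t(\tau)|\Big)^2\le\frac8mI_e.$$
The inequality $(u-v)(\log u-\log v)\ge4(\sqrt u-\sqrt v)^2$ gives
$$-\frac d{dt}\sum_\tau h_t(\tau)\log h_t(\tau)\ge2\sum_eI_e.$$
The total weight is conserved and at most one, so this entropy changes by at most $\kappa\log(4m)$. This proves (A3).

**The decomposition.** Let $A$ be either of the two local averages in Lemma 3. It has degree at most three and $\|A\|_*\le C$. Its average $\mathcal SA$ is the stated main term. Following the Lyapunov–Perron method, define $W_0(t)=e^{t\mathcal L_0}(\mathrm{id}-\mathcal S)A$ and, for $0\le j<n$,
$$W_{j+1}(t)=\int_0^te^{(t-u)\mathcal L_0}(\mathrm{id}-\mathcal S)\mathcal L_1W_j(u)\,du-\int_t^\infty\mathcal S\mathcal L_1W_j(u)\,du.$$
The degree of $W_j$ is at most $3+2j$. By (A1), (A2) and induction,
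$$\|W_j(t)\|_*\le C\theta^je^{-t/s},\qquad\theta=C\nu\kappa s\le C\ell^{-4}.$$

Differentiation gives $\dot W_{j+1}=\mathcal L_0W_{j+1}+\mathcal L_1W_j$. The sum $W(t)=\sum_{j=0}^nW_j(t)$ therefore satisfies
$$\dot W=\mathcal LW-\mathcal L_1W_n,\qquad\|W(t)\|_*\le Ce^{-t/s}.\tag{A4}$$
At time zero,
$$W(0)=A-\mathcal SA-Z,\qquad Z=\sum_{j<n}\int_0^\infty\mathcal S\mathcal L_1W_j(u)\,du.$$
This is the required decomposition. The operator $Z$ is permutation invariant, has degree at most $\kappa$, and satisfies $\|Z\|_*\le C\theta$. The bounds on $\|Z\|$ and on $\|[W(0),S^\pm]\|$ follow.

Now suppose $A$ is the average of the $Y_N$, so that it lowers the excitation number by one. All maps used above preserve this property. Every string in the corresponding operator $Z'$ is thus of the form $\tau=\tau'\sigma_i^-$, with $i$ outside the support of $\tau'$. Averaging over the position of $i$ first gives
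$$\|\mathcal S(\tau)-\mathcal S(\tau')S^-/m\|\le2\kappa/m.$$
Summing over the strings in $Z'=\mathcal SZ'$ proves (i).

**The second moment.** For an operator $B$, define
$$\Gamma(B)=\mathcal L(B^\dagger B)-\mathcal L(B^\dagger)B-B^\dagger\mathcal L(B).$$
A map applied at rate $w$ contributes $w\sum_\alpha[B,K_\alpha]^\dagger[B,K_\alpha]$ to $\Gamma(B)$. Each such commutator has norm at most $C\|B\|_*/m$, and the total rate in $\mathcal L_1$ is at most $C\nu m$. Therefore
$$\|\Gamma(B)\|\le\sum_e\|\nabla_eB\|^2+\frac{C\nu}m\|B\|_*^2.$$

Differentiate $\langle W(t-u)^\dagger W(t-u)\rangle_u$ with respect to $u$ and use (A4). This yields
$$\langle W(0)^\dagger W(0)\rangle_t\le Ce^{-2t/s}+\int_0^\infty\|\Gamma(W(u))\|\,du+C\theta^{n+1}.\tag{A5}$$
The first and last terms are $O(1/m)$ for $t\ge s\ell$. The contribution of $\mathcal L_1$ to the integral is $O(\nu s/m)=O(1/m)$.

For the contribution of the swaps, write (A4) as
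$$W(t)=e^{t\mathcal L_0}W(0)+\int_0^te^{(t-u)\mathcal L_0}\mathcal L_1(W-W_n)(u)\,du.$$
Minkowski's inequality and (A3) give
$$\Big(\int_0^\infty\sum_e\|\nabla_eW(t)\|^2dt\Big)^{1/2}\le\sqrt{\frac{C\kappa\ell}m}\,\Big(\|W(0)\|_*+\int_0^\infty\|\mathcal L_1(W-W_n)(u)\|_*\,du\Big)\le\frac{C\ell}{\sqrt m}.$$
So (A5) is at most $C\ell^2/m$ for $t\ge s\ell$. Since $s\ell\le C\ell^3/\lambda$, this proves (ii). ∎

## Appendix B: Lyapunov Operators Near Consensus

This appendix proves Lemma 4 by the perturbed test function method. All inequalities are on $\mathcal H_k$. Put $g=pe^{py}$, the derivative of $f$ with respect to $y$.

**Local estimates.** For pairs or triples $M$ and $N$, we claim that
$$\pm\mathcal B_Nf\le\frac CmQ_Ng,\qquad\pm\big(\mathcal B_Nf-g^{1/2}(\mathcal B_Ny)g^{1/2}\big)\le\frac{Cp}{m^2}Q_Ng,\tag{B1}$$
$$\pm\mathcal B_M\mathcal B_Nf\le\begin{cases}Cm^{-1}\,Q_{M\cup N}\,g,&M\cap N\ne\emptyset,\\[2pt] Cp\,m^{-2}\,Q_N\,g,&M\cap N=\emptyset.\end{cases}\tag{B2}$$

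First, each left side is supported on the range of the projector appearing on the right. For (B1) this follows from (3), since $y$ commutes with $Q_N$. For disjoint sets, $\mathcal B_M$ commutes with multiplication by $Q_N$. For intersecting sets, $\mathcal B_Nf$ annihilates the range of $P_{M\cup N}$, and the Kraus operators of $\mathcal F_M$ act on that range as scalars.

It remains to bound norms. Let $\Omega=N$ in (B1) and $\Omega=M\cup N$ in (B2), and define
$$y_\Omega=X_*^{-1}\sum_{i\ne j,\ i,j\notin\Omega}Q_{\{i,j\}}.$$
This operator commutes with $y$ and with every operator acting on $\Omega$. Also $0\le y-y_\Omega\le C/m$. On an eigenspace of $y_\Omega$ with eigenvalue $u$, Taylor's formula gives, in operator norm,
$$f=f(u)+g(u)(y-u)+O\big(g(u)p/m^2\big),\qquad g^{1/2}=g(u)^{1/2}\big(1+O(p/m)\big),$$
and $g\ge g(u)$.

The maps $\mathcal B_M$ and $\mathcal B_N$ are bounded and annihilate constants, and $\|\mathcal B_Ny\|\le C/m$. This proves (B1) and the first case of (B2). For disjoint $M$ and $N$, only the terms $Q_{\{i,j\}}$ with $i\in M$ and $j\in N$ survive in $\mathcal B_M\mathcal B_Ny$. Its norm is thus at most $C/m^2$, which proves the second case.

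**The correction.** Write $\mathcal L_1=\sum_Nw_N\mathcal B_N$, with $w_N=0$ on the pairs and triples that are not neighborhoods. Since $f$ is permutation invariant,
$$e^{t\mathcal L_0}\mathcal L_1f=\sum_Nw_N(t)\,\mathcal B_Nf,$$
where $w(t)$ is an average of permuted copies of $w$. In particular, its load is at most $C\nu$. By (5), $w(t)$ converges to the full permutation average $\bar w$, with
$$\sum_N|w_N(t)-\bar w_N|\le C\nu m^3e^{-\lambda t}.$$
Hence the absolute values of the weights $h_N=\int_0^\infty(w_N(t)-\bar w_N)\,dt$ have load at most $C\nu\ell/\lambda=C\ell^{-6}$.

Define
$$\Xi=\sum_Nh_N\mathcal B_Nf,\qquad V_p=f+\Xi.$$
Then $\mathcal L_0f=0$ and $\mathcal L_0\Xi=\mathcal S\mathcal L_1f-\mathcal L_1f$. Therefore
$$\mathcal L(V_p)=\mathcal S\mathcal L_1f+\mathcal L_1\Xi.\tag{B3}$$

By (B1), Lemma 1 and $J\le2my$,
$$\pm\Xi\le C\ell^{-6}yg\le C\ell^{-6}(1+p)f\le f/2.$$
Here $ue^u\le(1+u)(e^u-1)$ was used with $u=py$. This proves the first assertion of Lemma 4.

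To bound $\mathcal L_1\Xi$, use (B2). For intersecting sets, the weights $w_M|h_N|$ placed on $M\cup N$ have load at most $C\nu\ell^{-6}$. For disjoint sets, use $\sum_Mw_M\le C\nu m$. In both cases Lemma 1 applies, and
$$\pm\mathcal L_1\Xi\le Cp\,\nu\ell^{-6}\,yg=Cp\,\gamma\ell^{-3}\,yg.$$

Finally, (9) and $\mathcal B_e(X)\ge0$ give
$$\mathcal S\mathcal L_1y\le-\frac{2\gamma|\mathsf T|\,qX}{mX_*}\le-c\gamma\,y(1-y).$$
Summing the second inequality of (B1) with the weights $\bar w$ yields
$$\mathcal S\mathcal L_1f\le\big(-c\gamma(1-y)+Cp\nu/m\big)\,yg.$$
Since $\nu/m\le\gamma\ell^{-3}$ for large $m$, substitution in (B3) proves the second assertion. ∎
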